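\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}

\newcommand{\bX}{{\bf X}}
\newcommand{\bZ}{{\bf Z}}
\newcommand{\bu}{{\bf u}}
\newcommand{\bh}{{\bf h}}
\newcommand{\btau}{\boldsymbol{\tau}}
\newcommand{\Ef}{{\cal E}}
\newcommand{\cM}{{\cal M}}
\newcommand{\cT}{{\cal T}}
\newcommand{\SE}{{\rm SE}}
\newcommand{\one}{{\bf 1}}

\theoremstyle{remark}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{rem}{Remark}

\title{Local Models That Maximize Power:\\
The Exact Envelope for Alternatives with Shrinking Support}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies tests for an effect of one covariate on a response when the effect is
confined to a shrinking region, which may involve a few of many other covariates. For
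additive effects, Schafer and Doksum showed that a local linear $t$-statistic has greatest
efficacy, among windows that cover the support in the covariate of interest, when the
window equals the support. We replace efficacy by power, and the comparison among such
windows by a comparison among all tests. For additive effects and for interactions of
bounded variation, we find the maximin power up to an additive $o(1)$. It is given by a
multivariate normal orthant probability with one coordinate for each subset of the active
covariates that contains the covariate of interest. A test that maximizes penalized local
$t$-statistics attains it. This test is valid at every sample size and is not told the
active covariates, the support, the shape of the effect, the design distribution or the
error density. The number of covariates may be exponential in a power of the sample size.
In high dimension the best window can omit covariates on which the effect truly depends,
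and we determine when this happens. We also solve the local linear problem for windows
shorter than the support, and find that a continuous effect calls for such a window.
\end{abstract}

\section{Introduction}

Let $(\bX_1,Y_1),\ldots,(\bX_n,Y_n)$ be i.i.d.\ as $(\bX,Y)$, where
$\bX=(X_1,\ldots,X_d)^T$ and $d\geq2$ may depend on $n$. Write $\bZ=(X_2,\ldots,X_d)^T$.
We wish to test
\[
   H_0\!:\ \mbox{$X_1$ is independent of $(\bZ,Y)$}
\]
when $X_1$ may affect $Y$ on only a small part of the covariate space. A natural strategy
is to fit models on windows of various sizes, in various subsets of the covariates, and to
keep the fit with the best ratio of signal to noise.

\citet{SD2006} proposed this strategy, extending the single covariate study of
\citet{DS2006}. Their main theorem concerns an additive model in which the effect of $X_1$
is supported on a shrinking interval of half-width $\theta$ around a target point. It gives
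the efficacy of the local linear slope for bandwidths $h_1\geq\theta$, and shows that
$h_1=\theta$ is best in this range. It does not say what power is available when $\theta$
and the relevant covariates must be found from the data, or whether another kind of test
would do better.

We answer both questions, and allow the effect $f$ to be an interaction of $X_1$ with
several other covariates. For a set $T$ of active covariates that includes $X_1$, put
\[
   \Ef_T^2=nI\,E\big[E(f\mid\bX_T)^2\big],
\]
where $I$ is the Fisher information of the errors. This plays the role of the squared
efficacy of the best local model in the covariates $T$. Let $\Lambda_T$ be the cost of
searching for that model, given in Equation (\ref{cost}). We show that the maximin power
at level $\alpha$ is
\begin{equation}
   \alpha+(1-\alpha)\,P\Big(\max_T\big\{\Ef_T+G_T-\sqrt{2\Lambda_T}\big\}>0\Big)+o(1),
   \label{headline}
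\end{equation}
where the $G_T$ are jointly normal with mean zero and covariances
$\Ef_{T\cap T'}^2/(\Ef_T\Ef_{T'})$. One procedure, which selects a local model by its
penalized $t$-statistic, attains (\ref{headline}) simultaneously for all the shapes, supports
and error densities that we consider.

The closest later work concerns multiscale scans, which go back to \citet{DumSpo2001}. In a
fixed dimension, a box of probability $v$ becomes detectable at signal to noise ratio
$\sqrt{2\log(1/v)}$; see \citet{Walther2010} and \citet{DattaSen2021}. For Gaussian data on
a lattice, \citet{SAC2016} found the limiting power of scans over boxes, which has the form
(\ref{headline}) with a single set $T$. \citet{Sharpnack2018} allowed a shape from a finite
dictionary and left infinite classes open. For an unknown null distribution,
\citet{ACTW2018} showed that permutation scans lose nothing to first order, while
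\citet{Rohde2008} gave a lower bound in terms of Fisher information and a rate optimal
signed rank test.

Our result goes beyond these in two ways. First, the covariates are selected along with the
window. The answer then depends on all the projections $E(f\mid\bX_T)$, and the threshold
obtained by matching the support can be wrong even in its order of magnitude. Second,
ignorance of the shape and of the error density costs nothing even in the limiting power at
the detection boundary.

We construct the test in Section \ref{models} and state the main theorem in Section
\ref{shrink}, where we also return to the additive model. Section \ref{varsel} draws the
consequences for variable selection. The longer proofs are in the Appendix.

\section{Local Models and Their $t$-Statistics}\label{models}

Fix a target ${\bf x}_0$; any point will do if none is of special interest. For each $j$,
list the values $X_{ij}>x_{0j}$ in increasing order, followed by the remaining values in
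increasing order, breaking ties at random. Draw $n$ independent ${\cal U}(0,1)$ variables,
independently of the data and of the draws for other $j$. If $X_{ij}$ is $r$th on the list,
let $V_{ij}$ be the $r$th smallest draw. These are the randomized ranks of \citet{BD1965}.
We view $[0,1)$ as a circle on which the target lies at $0$, and we reduce differences of
points on the circle to $[0,1)$.

\subsection{The Signal}

A {\em local model} $m$ consists of indices $l_1=1$ and $l_2,\ldots,l_D\in\{2,\ldots,d\}$,
arcs $[b_k,b_k+h_k)$ for $1\leq k\leq D$, and two step functions
\begin{equation}
   \psi(\bu)=\sum_{r=1}^K c_r'\,\one\{\bu\geq\btau_r\},\qquad
   \phi(y)=c_0''+\sum_{r=1}^K c_r''\,\one\{y\geq y_r\}.
   \label{steps}
\end{equation}
Vectors are compared coordinatewise, and $\psi$ is set to zero off $[0,1)^D$. The arcs form
the window, $\psi$ is a candidate shape and $\phi$ is a candidate score. Put
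\[
   w_i(x)=\psi\Big(\frac{x-b_1}{h_1},\frac{V_{il_2}-b_2}{h_2},\ldots,
   \frac{V_{il_D}-b_D}{h_D}\Big),\qquad c_i=w_i(V_{i1})-\int_0^1w_i(x)\,dx .
\]
The {\em signal} is $N_m=\sum_{i=1}^n c_i\,\phi(Y_i)$.

\subsection{The Noise}

The {\em noise} $\SE_m$ is defined by
\[
   \SE_m^2=\sum_{i=1}^n\phi^2(Y_i)\int_0^1w_i^2(x)\,dx,
\]
and the $t$-statistic is $t_m=N_m/\SE_m$. Models with $\SE_m=0$ are ignored.

\subsection{The Selection Criterion}

We charge each model for its description length, as \citet{BC1991} do in estimation. Let
$\pi_m$ be the probability that the following independent choices produce $m$.
\begin{enumerate}
\item Each of $D,K,M$ equals $r\in\{1,2,\ldots\}$ with probability proportional to $r^{-2}$.
\item The indices $l_2,\ldots,l_D$ are uniform on $\{2,\ldots,d\}$.
\item For each arc, an integer $p\geq0$ is drawn with probability proportional to
$1/\{(p+2)\log^2(p+2)\}$. The length $h$ is uniform among the multiples of $2^{-p}/M$ in
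$(0,2^{-p}]$. With probability $1/2$ the endpoint $b$ is uniform among all multiples of
$2^{-p}/M$ on the circle. Otherwise it is uniform among those within $4\cdot2^{-p}$ of $0$.
\item Every scalar parameter in (\ref{steps}) is uniform on the grid $\{i/M:|i|\leq M^2\}$.
\end{enumerate}
Take $0<\alpha_0\leq\alpha$, and put $x_m=\log\{1/(\alpha_0\pi_m)\}$ and
$B_m=\|\psi\|_\infty\|\phi\|_\infty$. The {\em selection test} rejects $H_0$ if
\begin{equation}
   \sup_m\Big\{t_m-\sqrt{2x_m}-\frac{B_mx_m}{\SE_m}\Big\}>0,
   \label{crit}
\end{equation}
and reports a maximizing model. Otherwise it rejects with probability $\alpha-\alpha_0$,
which serves only to spend the unused level. Since $|N_m|\leq2nB_m$, only the finitely many
models with $x_m<2n$ can give a positive value in (\ref{crit}).

\begin{prop}\label{level}
For all $n$ and $d$, and every distribution satisfying $H_0$, the selection test rejects
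with probability at most $\alpha$.
\end{prop}

\begin{proof}
Under $H_0$, the $V_{i1}$ are i.i.d.\ uniform given all the $Y_i$ and all the $V_{ij}$ with
$j\geq2$. Bernstein's inequality \citep[Theorem 2.10]{BLM2013} states that independent
variables with $|\eta_i|\leq B$ and $\sum E\eta_i^2\leq\sigma^2$ satisfy
$P\{\sum(\eta_i-E\eta_i)>\sigma\sqrt{2x}+Bx\}\leq e^{-x}$. Apply it conditionally to
$\eta_i=w_i(V_{i1})\phi(Y_i)$. Then (\ref{crit}) has probability at most
$\sum_m\alpha_0\pi_m=\alpha_0$.
\end{proof}

\section{Power for Alternatives with Shrinking Support}\label{shrink}

\subsection{The Alternatives}

Let $F_j$ be the distribution function of $X_j$, and let $U_j=F_j(X_j)-F_j(x_{0j})$ modulo
1. An interval of values of $X_j$ becomes an arc of values of $U_j$. Consider
\begin{equation}
   Y=g(\bZ)+f(\bX)+\epsilon,\qquad f(\bX)=\gamma W(\bu),\qquad
   u_k=\frac{U_{j_k}-a_k}{\theta_k},\quad 1\leq k\leq s .
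   \label{model}
\end{equation}
Here $\gamma>0$, $0<\theta_k\leq1$, the indices $j_1=1,j_2,\ldots,j_s$ are distinct, and $W$
vanishes off $[0,1)^s$. Thus the effect is supported on the arcs $A_k=[a_k,a_k+\theta_k)$.
Everything except $s$ and the distribution of $\epsilon$ may depend on $n$. We do not assume
that $\epsilon$ is centered, so it absorbs an intercept.

Let $S=\{1,\ldots,s\}$. The letter $T$ always denotes a subset of $S$ that contains 1. Put
$\bX_T=(X_{j_k})_{k\in T}$, $v_T=\prod_{k\in T}\theta_k$ and $v=v_S$. Let $W_T$ be the
integral of $W$ over the coordinates outside $T$, and let $\|\cdot\|$ denote the $L^2$ norm.

We treat two problems together. In the {\em scanning problem} the arcs can lie anywhere, and
we set $\lambda_k=\log(1/\theta_k)$. In the {\em targeted problem}, which is the setting of
the theorem of Schafer and Doksum, the closure of each arc contains the target. We then take
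$a_k\in[-\theta_k,0]$ and set $\lambda_k=\log\log(e/\theta_k)$. In both problems the
{\em search cost} is
\begin{equation}
   \Lambda_T=(|T|-1)\log d+\sum_{k\in T}\lambda_k,\qquad \Lambda=\Lambda_S .
   \label{cost}
\end{equation}
The size of the nuisance term is measured by
\[
   \delta=\max_T E\big[\min(1,|g(\bZ)|)\;\big|\;U_{j_k}\in A_k\mbox{ for all }k\in T\big].
\]
Put $f_T=E(f\mid\bX_T)$ and $\Ef_T=(nI\,Ef_T^2)^{1/2}$, with $I$ as in (A2) below. Throughout,
$C$ denotes constants that do not depend on $n$. We assume the following.
\begin{enumerate}
\item[(A1)] The $F_j$ are continuous and $X_1$ is independent of $\bZ$. If $s\geq2$, there is
a set $J\subset\{2,\ldots,d\}$ containing $j_2,\ldots,j_s$ such that $|J|\geq d/C$ and the
$X_j$, $j\in J$, are mutually independent.
\item[(A2)] The error is independent of $\bX$ and has a finite absolute moment of some positive
order. Its density $q$ is positive and twice continuously differentiable. The score
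$\rho=-q'/q$ has a bounded derivative and finitely many intervals of monotonicity. We write
$I=E\rho^2(\epsilon)$.
\item[(A3)] On $[0,1)^s$ we have $W(\bu)=\nu\{\btau:\btau\leq\bu\}$, where $\nu$ is a signed
measure on $[0,1)^s$ of total variation at most $C$. Also $\|W\|\geq1/C$, and each $\|W_T\|$
is either zero or at least $1/C$.
\item[(A4)] $\theta_1\to0$, $\ \theta_1\Lambda\to0$, $\ nv/\Lambda^3\to\infty$,
$\ \delta\Lambda^2\to0$, and $\Ef_S^2=O(\Lambda)$.
\item[(A5)] In the targeted problem, $\log\Lambda=O(\lambda_1)$ and
$nv^{1+\kappa}/\Lambda^3\to\infty$ for a fixed $\kappa\in(0,1]$.
\end{enumerate}
Condition (A2) holds for normal, logistic and Student errors, including the Cauchy.
Condition (A3) asks for bounded variation in the sense of Hardy and Krause. It holds for any
fixed nonzero shape that is smooth on the closed cube, or is a finite sum of products of
univariate functions of bounded variation. The last part of (A4) confines attention to a
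range of signal strengths that contains the whole transition from no power to full power.
The widths $\theta_2,\ldots,\theta_s$ need not shrink.

By (A1),
\begin{equation}
   f_T=\gamma\frac{v}{v_T}W_T(\bu_T),\qquad
   \Ef_T^2=nI\gamma^2\frac{v^2}{v_T}\|W_T\|^2,\qquad
   nI\,E(f_Tf_{T'})=\Ef_{T\cap T'}^2 .
   \label{eff}
\end{equation}
Let $\cT=\{T:\Ef_T>0\}$, and let $(G_T)_{T\in\cT}$ be a centered normal vector with
covariances $\Ef_{T\cap T'}^2/(\Ef_T\Ef_{T'})$. Define
\begin{equation}
   \beta=P\Big(\max_{T\in\cT}\big\{\Ef_T+G_T-\sqrt{2\Lambda_T}\big\}>0\Big).
   \label{beta}
\end{equation}

\subsection{The Power Envelope}

A test that is told $f$ has no search to perform. To express that the window is unknown, we
compare tests over a finite family of {\em copies} of $f$. Let $J_1=\{1\}$. If $s\geq2$,
choose disjoint sets $J_2,\ldots,J_s\subset J$ of size $\lfloor|J|/(s-1)\rfloor$ with
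$j_k\in J_k$. A copy keeps the shape $W$ and, separately for each $k$, uses any covariate in
$J_k$ and any one of the following arcs.
\begin{itemize}
\item In the scanning problem, the arcs are the disjoint rotations $A_k+i\theta_k$,
$0\leq i<\lfloor1/\theta_k\rfloor$.
\item In the targeted problem, they are the contractions $[ra_k,r(a_k+\theta_k))$ with
$r=\Lambda^{-4i}\geq\theta_k^\kappa$, $i=0,1,\ldots$. The amplitude is adjusted to keep
$\gamma^2v$ unchanged.
\end{itemize}

\begin{thm}\label{main}
Fix $\alpha\in(0,1)$ and assume (A1)--(A4), in either problem.\\
(a) If $\log(1/\alpha_0)=o(\sqrt{\lambda_1})$, then (\ref{crit}) holds with probability at
least $\beta-o(1)$. If also $\alpha_0\to0$, the power of the selection test is at least
\[
   \alpha+(1-\alpha)\beta-o(1).
\]
(b) Assume also (A5). Then the copies of $f$ have the same value of $\beta$ up to a uniform
$o(1)$. For any tests that reject with probability at most $\alpha$ when
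$Y=g(\bZ)+\epsilon$, the power averaged over the copies is at most
\[
   \alpha+(1-\alpha)\beta+o(1).
\]
\end{thm}

Part (a) applies to every sequence of alternatives, so it is uniform over any class on which
(A1)--(A4) hold uniformly. Suppose such a class contains the copies of a member that has the
smallest $\beta$ and satisfies (A5). Then its maximin power is (\ref{headline}), and the
selection test attains it. The copies of one effect, with $g=0$, are an example of such a
class. The competing tests in (b) may use $W$, $q$, $g$, $s$ and the distribution of $\bX$.
The selection test uses none of these and is the same in both problems. The single choice
$\alpha_0=1/\log\log n$ works whenever $\theta_1\leq n^{-c}$ for some $c>0$.

\begin{rem}
Part (b) is proved by a second moment calculation, with truncation on the parts that two
alternatives share. This method is used for submatrices by \citet{BI2013} and by
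\citet{ZW2026}, who obtain a product of normal probabilities as the critical risk for
disjoint Gaussian blocks. Criteria with one constraint for each subset also occur in the
random energy model of \citet{BK2006} and in resolvability for multiple access channels
\citep{FBS2017}. \citet{IS2013} study minimax detection in white noise of a smooth function
of a few among many variables, with separation measured by one $L^2$ norm. An iterated
logarithm as the price of an unknown scale goes back at least to \citet{Spokoiny1996}.
\end{rem}

\begin{rem}
The theorem does not cover growing $s$, a nuisance term of non-vanishing size, or general
dependence within $\bZ$ when $s\geq2$. We keep $X_1$ independent of $\bZ$, as in Theorem 1 of
\citet{SD2006}, because otherwise $H_0$ is false whatever the regression. The proof of (a)
uses only models with $1/\pi_m\leq(nd^{s-1})^{1+o(1)}$, so a bound on $s$ permits a search of
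polynomial size. We make no claim about performance in small samples.
\end{rem}

\subsection{Bandwidths and Power in the Additive Model}

Now suppose that
\begin{equation}
   Y=g(\bZ)+\gamma W_0\Big(\frac{X_1-x_{01}}{\theta}\Big)+\epsilon,\qquad\theta\to0,
   \label{additive}
\end{equation}
where $W_0\in L^2$ is fixed, nonzero and supported on $[-1,1]$. Let $X_1$ be independent of
$\bZ$, with a density $p_1$ that is continuous and positive at $x_{01}$.

We first complete the analysis of the local linear fit. Assume for this purpose that
$E(\epsilon\mid\bX)=0$ and that the variances are finite. On the window
$\prod_j[x_{0j}-h_j,x_{0j}+h_j]$, the efficacy of Schafer and Doksum is
\[
   {\rm EFF}_1(\bh)=\frac{(n{\cal V}_1{\cal V}_{-1})^{1/2}\,{\rm Cov}^{\bh}(X_1,Y)}
   {\sigma_e\,{\rm SD}^{\bh}(X_1)} .
\]
The superscript denotes conditioning on the window, and ${\cal V}_1$ and ${\cal V}_{-1}>0$
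are the probabilities of its constraints on $X_1$ and on $\bZ$. The null residual standard
deviation $\sigma_e>0$ does not depend on $h_1$. Define
\[
   Q(r)=\Big(\frac{3}{2r^3}\Big)^{1/2}\int_{-r}^r uW_0(u)\,du,\qquad r>0 .
\]

\begin{prop}\label{linear}
Let $\theta\leq\bar h\to0$. Uniformly in $0<h_1\leq\bar h$,
\[
   {\rm EFF}_1(\bh)=\frac{\gamma\{n\theta p_1(x_{01}){\cal V}_{-1}\}^{1/2}}{\sigma_e}
   \,\big[Q(h_1/\theta)+o(1)\big].
\]
Suppose $Q\not\equiv0$. If $h_1$ maximizes $|{\rm EFF}_1|$ over this range, then every limit
point of $h_1/\theta$ maximizes $|Q|$. The maximizers of $|Q|$ lie in $(0,1]$, and they lie in
$(0,1)$ whenever $W_0$ is continuous on the line.
\end{prop}

For $r\geq1$ we have $Q(r)=r^{-3/2}Q(1)$, which gives the leading term found by Schafer and
Doksum. Their choice $h_1=\theta$ is beaten by a shorter window for every continuous effect
with $Q\not\equiv0$. For example, $W_0(u)=u(1-u^2)$ calls for $h_1\sim(5/7)^{1/2}\theta$. Even
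the best bandwidth gives only $|Q(r)|\leq\|W_0\|$, with equality only if $W_0$ is a multiple
of $u\one\{|u|\leq r\}$. The selection test recovers the full norm, together with the Fisher
information.

\begin{coro}\label{coradd}
In (\ref{additive}), let $W_0$ have bounded variation and let the $F_j$ be continuous. Assume
(A2), (A4) and (A5) with $s=1$ and $\theta_1=P(|X_1-x_{01}|\leq\theta)$. Put
\[
   \Ef^2=nI\gamma^2\,EW_0^2\Big(\frac{X_1-x_{01}}{\theta}\Big)
   \sim nI\gamma^2\theta p_1(x_{01})\|W_0\|^2 .
\]
Then Theorem \ref{main} holds in the targeted problem with
\[
   \beta=\Phi\big(\Ef-\sqrt{2\log\log(1/\theta)}\big)+o(1),
\]
where $\Phi$ is the standard normal distribution function. In the scanning problem it holds
with $\log(1/\theta)$ in place of $\log\log(1/\theta)$. There is no restriction on $d$ or on
the dependence within $\bZ$.
\end{coro}

\section{Variable Selection; Examples}\label{varsel}

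Adding an active covariate to $T$ cannot decrease $\Ef_T$, so efficacy alone always favors
$T=S$. Power also depends on the cost of finding that covariate.

\begin{coro}\label{corsel}
Assume (A1)--(A5), and let $R_n=\max_T\Ef_T^2/(2\Lambda_T)$.\\
(a) If $\liminf R_n>1$, then $\beta\to1$. If $\limsup R_n<1$, then $\beta\to0$.\\
(b) If $d$ is bounded and every $\theta_k\to0$, then
$\beta=\Phi(\Ef_S-\sqrt{2\Lambda})+o(1)$.
\end{coro}

Thus in a fixed dimension, with a support that shrinks in every active direction, only the
window equal to the support contributes to the envelope. In general the detection boundary
is set by the covariates that maximize $\Ef_T^2/\Lambda_T$.

For a concrete case, let $W(\bu)$ depend only on $u_1$ within the unit cube, so that $X_1$
acts in the same way throughout a subgroup defined by the other covariates. Then
$\Ef_T^2=\Ef_S^2v/v_T$, and the boundary is $\Ef_S^2=2\min_T\Lambda_Tv_T/v$. Adding $k$ to
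$T$ increases $\Ef_T^2/\Lambda_T$ exactly when
\[
   \theta_k<\frac{\Lambda_T}{\Lambda_T+\log d+\lambda_k}.
\]
The next two examples concern the scanning problem, with independent covariates and $g=0$.

First take a subgroup effect with $s=3$, $\theta_1=\theta_2=n^{-1/4}$,
$d=\lceil n^{1/4}\rceil$ and $\theta_3$ fixed. Sets that omit 2 have $\Ef_T\to0$. The other
two have $\Lambda_{\{1,2\}}=\frac34\log n+o(1)$ and $\Lambda_S=\log n+O(1)$. The boundary is
\[
   \Ef_S^2=\min\Big(2,\frac{3}{2\theta_3}\Big)\log n ,
\]
so the third covariate should be left out when $\theta_3>3/4$. When $\theta_3=3/4$ and
$\Ef_S^2=2\log n$, both windows are critical and their statistics have correlation
$\sqrt3/2$. Then
\[
   \beta\longrightarrow\frac34-\frac{1}{2\pi}\arcsin\frac{\sqrt3}{2}=\frac{7}{12},
\]
whereas either term of (\ref{beta}) alone gives $1/2$.

Second, take $s=2$, $\theta_1=n^{-1/4}$, $\theta_2=1/2$ and $\log d\sim n^{1/5}$. For a
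subgroup effect the boundary is $\Ef_S^2\sim\log n$. If instead $W$ integrates to zero in
$u_2$, the boundary is $\Ef_S^2\sim2n^{1/5}$. The two effects have the same support, yet their
boundaries differ by a power of $n$.

\section{Appendix}

By (A3), (A4) and (\ref{eff}),
\begin{equation}
   n\gamma^2v=O(\Lambda),\qquad\gamma\Lambda\to0,\qquad n\gamma^3v\to0,\qquad
   \Lambda_T\geq\lambda_1\to\infty .
   \label{orders}
\end{equation}
For functions of the error, norms and inner products are those of $L^2(q)$.

\subsection{Preliminary Lemmas}

\begin{lem}\label{errors}
Assume (A2). The variable $\rho(\epsilon)$ is centered and sub-Gaussian, and $q$ is bounded.
For all $y$ and $t$,
\begin{equation}
   \big|\log\{q(y-t)/q(y)\}-t\rho(y)\big|\leq Ct^2 .
   \label{taylor}
\end{equation}
For $|t|\leq1$, the $L^3(q)$ norm of $q(\cdot-t)/q-1-t\rho$ is at most $Ct^2$. For bounded
measurable $\chi$, the function $t\mapsto E\chi(\epsilon+t)$ and its first two derivatives are
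bounded by $C\|\chi\|_\infty$, and its derivative at zero is $\langle\chi,\rho\rangle$.
\end{lem}

\begin{proof}
Taylor's formula gives (\ref{taylor}), so $q(y-t)\geq q(y)\exp\{t\rho(y)-Ct^2\}$. Integrating
in $y$ gives $Ee^{t\rho(\epsilon)}\leq e^{Ct^2}$ for all $t$, which is the first assertion.
Integrating in $t$ bounds $q(y)$. The $L^3$ bound now follows from (\ref{taylor}) and
$|e^x-1-x|\leq x^2e^{|x|}$. The last assertion holds because $q'=-\rho q$ and
$q''=(\rho^2-\rho')q$ are integrable.
\end{proof}

The next lemma is the reason that the shape and the score can be learned without loss of
power. It gives a description of length $o(\sqrt\lambda)$ with squared error
$o(1/\sqrt\lambda)$. The stratified sampling argument is that of \citet{Makovoz1996}.
\citet{Sharpnack2018} suggested discretized sparse expansions as a dictionary of shapes.

\begin{lem}\label{approx}
Let $\lambda\to\infty$ and $\zeta=1/(4s+4)$. For each $T$ there are functions $\psi,\phi$ of
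the form (\ref{steps}), with $D=|T|$ and $K=O(\lambda^{1/2-\zeta})$, such that
\[
   \|\psi\|_\infty\leq C,\quad\|\phi\|_\infty\leq C\log\lambda,\quad
   |E\phi(\epsilon)|\leq\frac1\lambda,\quad
   \|\psi-W_T\|^2+\|\phi-\rho\|^2\leq C\lambda^{-1/2-\zeta}.
\]
The knots $\btau_r$ lie in $[0,1]^D$, and all parameters lie on the grid with
$M=\lceil\lambda^{C_0}\rceil$, for a constant $C_0\geq3$.
\end{lem}

\begin{proof}
Integrating (A3) shows that $W_T(\bu)=\int\one\{\bu\geq\btau\}\,\nu_T(d\btau)$, where $\nu_T$
has total variation at most $C$. Divide $[0,1)^D$ into $R^D$ equal cubes. The positive and
negative parts of $\nu_T$ on these cubes form at most $2R^D$ nonzero pieces, with masses
$\nu_c$. From the normalized piece $c$ draw $n_c=\lceil R^D\nu_c\rceil$ independent knots, and
give each the coefficient $\pm\nu_c/n_c$. The resulting $\psi$ has $O(R^D)$ terms and mean
$W_T$, and its coefficients have absolute sum at most $C$.

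For a knot $\btau$ in a given cube, $\one\{\bu\geq\btau\}$ is nonrandom unless some coordinate
of $\bu$ lies in the corresponding side of the cube. Hence
\[
   E\|\psi-W_T\|^2\leq\sum_c\frac{\nu_c^2}{n_c}\,\frac DR\leq CR^{-D-1}.
\]
Fix a realization satisfying this bound, with $R=\lceil\lambda^{1/(2D+1)}\rceil$. The number
of terms and the error are as claimed, because $1/(4D+2)\geq\zeta$. Rounding the knots changes
$\psi$ by $O(M^{-1/2})$ in $L^2$, and rounding the coefficients changes it by $O(K/M)$
uniformly.

Let $\bar\rho$ be $\rho$ clipped to $[-\log\lambda,\log\lambda]$. By Lemma \ref{errors},
$\|\bar\rho-\rho\|^2=O(\lambda^{-2})$. Round $\bar\rho$ down to a multiple of
$\lambda^{-1/3}$. By piecewise monotonicity this gives a step function with
$O(\lambda^{1/3}\log\lambda)$ jumps. Move each jump to the nearest grid point. This preserves
the order of the jumps and so does not increase the supremum norm. It changes the function on
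a set of probability at most $P(|\epsilon|\geq M)+CK/M$, which is $O(\lambda^{-2})$ for large
$C_0$. Finally round the coefficients, and subtract a grid constant to make the mean at most
$1/M$ in absolute value. The squared error is $O(\lambda^{-2/3})$. These bounds suffice because
$\zeta\leq1/8$. Pad the shorter of the two expansions with zero terms.
\end{proof}

\begin{lem}\label{ranks}
Fix a covariate $j$ with continuous $F_j$. There is a continuous, strictly increasing random
function $H$ on the line, determined by the $U_{ij}$ and $V_{ij}$, with $H(0)=0$,
$H(x+1)=H(x)+1$ and $H(U_{ij})=V_{ij}$. For any nonrandom $a$ and $\theta\leq1$ with
$n\theta\to\infty$,
\[
   \sup_{|x-a|\leq2\theta}|H(x)-H(a)-(x-a)|=O_P\big(\sqrt{\theta/n}\big).
\]
\end{lem}

\begin{proof}
Adjoin $0$ to both samples and extend them with period one. This gives increasing sequences
$U_{(r)}$ and $V_{(r)}$, $r\in\mathbb Z$, with $U_{(0)}=V_{(0)}=0$. Let $H$ interpolate
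linearly between the points $(U_{(r)},V_{(r)})$, and let $r(x)=\max\{r:U_{(r)}\leq x\}$.

If $N(t)$ counts the $U_{ij}$ in an arc of length $t$ with a fixed starting point, then
$\{N(t)-nt\}/(1-t)$ is a martingale. Doob's inequality on eight arcs of length $\theta/2$ gives
\[
   r(x)-r(a)=n(x-a)+O_P(\sqrt{n\theta}),\qquad\mbox{uniformly in }|x-a|\leq2\theta .
\]
The spacings of the $V_{(r)}$ are independent of $r(a)$. Over one period they are distributed as
$n+1$ independent standard exponentials divided by their sum, which is $n+O_P(\sqrt n)$.
Kolmogorov's inequality, applied on a bounded number of periods, gives
\[
   V_{(r)}-V_{(r(a))}=\frac{r-r(a)}{n}+O_P\big(\sqrt{\theta/n}\big),
   \qquad\mbox{uniformly in }|r-r(a)|\leq3n\theta .
\]
The result follows from $V_{(r(x))}\leq H(x)\leq V_{(r(x)+1)}$.
\end{proof}

Both parts of the theorem use the following reduction. For $T\in\cT$ put $n_T=nv_T$ and
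\[
   \widehat G_T=\frac{1}{\Ef_T}\sum_{i=1}^n f_T(\bX_i)\rho(\epsilon_i)
   =\frac{\sum_iW_T(\bu_{i,T})\rho(\epsilon_i)}{(n_TI)^{1/2}\|W_T\|}.
\]
By (\ref{eff}) these variables have the same covariances as the $G_T$. The third absolute
moments of their summands add up to $O(n_T^{-1/2})=o(1)$. It is enough to argue along
subsequences on which $\cT$ is constant, the covariances converge, and
\begin{equation}
   \Ef_T-\sqrt{2\Lambda_T}\to z_T\in[-\infty,\infty].
   \label{subseq}
\end{equation}
Then $(\widehat G_T)$ and $(G_T)$ have the same normal limit, by Lyapunov's theorem. The
marginals of the limit are continuous, so
\begin{equation}
   P\Big(\max_{T\in\cT}\{z_T+\widehat G_T+o_P(1)\}>0\Big)=\beta+o(1).
   \label{clt}
\end{equation}

\subsection{Proof of Theorem \ref{main}(a)}

\begin{proof}
Fix $T\in\cT$, and write $\lambda=\Lambda_T$, $B=\log\lambda$ and $\eta=\lambda^{-3/2}$. We
construct a model $m$, depending on the covariates and the $V_{ij}$ but not on the errors,
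for which
\begin{equation}
   x_m\leq\lambda+o_P(\sqrt\lambda),\qquad
   t_m=\Ef_T\{1+o_P(\lambda^{-1/2})\}+\widehat G_T+o_P(1).
   \label{goal}
\end{equation}

{\em The model and its cost.} Use the covariates $j_k$, $k\in T$, and the functions $\psi,\phi$
of Lemma \ref{approx}. Let $H_k$ be the map of Lemma \ref{ranks} for covariate $j_k$. Since
$n\theta_k\eta^2\geq nv/\Lambda^3\to\infty$, with probability tending to one the supremum in
that lemma, for $a=a_k$ and $\theta=\theta_k$, is at most $\eta\theta_k$ for all $k\in T$. We
work on this event.

Choose $p$ with $2^{-p-1}<\theta_k\leq2^{-p}$. Round $\theta_k$ and $H_k(a_k)$ up to multiples
of $2^{-p}/M$ to obtain $h_k$ and $b_k$. Both rounding errors are at most $\eta\theta_k$. In
the scanning problem this arc contributes at most $\log(1/\theta_k)+O(\log\lambda)$ to
$\log(1/\pi_m)$. In the targeted problem, $H_k(0)=0$ gives $|b_k|\leq3\theta_k$, so the arc
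contributes at most $\log(p+2)+O(\log\lambda)\leq\lambda_k+O(\log\lambda)$. The indices
contribute at most $(|T|-1)\log d$, and all other choices contribute
$O(K\log M)=o(\sqrt\lambda)$. This proves the first part of (\ref{goal}).

{\em Removing the ranks.} The {\em cuts} in coordinate $k$ are $0$, $1$ and the corresponding
coordinates of the knots $\btau_r$. For each cut $\tau$, the point $H_k^{-1}(b_k+\tau h_k)$ is
within $4\eta\theta_k$ of $a_k+\tau\theta_k$. Let $\Gamma_k$ be the set of points on the circle
within $4\eta\theta_k$ of some such $a_k+\tau\theta_k$. It is nonrandom and has measure
$O(K\eta\theta_k)=O(\theta_k/\lambda)$. If $U_{ij_k}\notin\Gamma_k$, then $u_{ik}$ and
$(V_{ij_k}-b_k)/h_k$ lie on the same side of every cut.

Let $\chi_i$ be the indicator that $U_{ij_k}\in A_k\cup\Gamma_k$ for all
$k\in T\setminus\{1\}$. Let $\chi_i'$ be the indicator that this holds for all $k\in T$, with
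$U_{ij_k}\in\Gamma_k$ for at least one $k\in T$. Write $\psi_i=\psi(\bu_{i,T})$,
$f_i=f(\bX_i)$ and $g_i=g(\bZ_i)$. Then
\[
   |c_i-\psi_i|\leq C(\chi_i'+\theta_1\chi_i),\qquad \int w_i^2\leq C\theta_1\chi_i ,
\]
and
\[
   E\chi_i=O(v_T/\theta_1),\qquad E\chi_i'=O(v_T/\lambda),\qquad
   E\chi_i'|f_i|=O(\gamma v/\lambda).
\]
Since $\theta_1=o(1/\lambda)$, Markov's inequality gives
\begin{equation}
   \sum_i(c_i-\psi_i)^2=O_P(n_T/\lambda),\qquad
   \sum_i|c_i-\psi_i|\,|f_i|=O_P(n\gamma v/\lambda).
   \label{weights}
\end{equation}
Put $\Delta_i=\min(1,|g_i|)+|f_i|$. For any $T'$, the conditional mean of $\Delta_i$ given that
$U_{ij_k}\in A_k$ for all $k\in T'$ is at most $\delta+C\gamma=o(1/\Lambda)$. The same bound
holds without the condition on $U_{i1}$, because $X_1$ is independent of $\bZ$.

{\em The noise.} Let $\Psi_i$ be the value of $\int\psi^2du_1$ at $(u_{ik})_{k\in T\setminus\{1\}}$.
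By the argument just given, $\int w_i^2=h_1\Psi_i$ except for $O_P\{n_T/(\theta_1\lambda)\}$
indices. Also $h_1/\theta_1=1+O(\eta)$. Lemma \ref{errors} gives
$E\{\phi^2(Y_i)\mid\bX_i\}=\|\phi\|^2+O(B^2\Delta_i)$. Therefore
$\theta_1\sum_i\Psi_i\phi^2(Y_i)$ has mean $n_T\{\|\psi\|^2\|\phi\|^2+O(B^2/\lambda)\}$ and
variance $O(n_TB^4)$. The two norms are bounded away from zero and infinity, and
$n_T/\lambda^3\to\infty$. Hence
\begin{equation}
   \SE_m=\sqrt{n_T}\,\|\psi\|\,\|\phi\|\,\{1+O_P(B^2/\lambda)\}.
   \label{noise}
\end{equation}

{\em The signal.} Let $\mu(t)=E\phi(\epsilon+t)$ and $\xi_i=\phi(Y_i)-\mu(g_i+f_i)$. Write
\[
   N_m=\sum_ic_i\mu(g_i)+\sum_ic_i\{\mu(g_i+f_i)-\mu(g_i)\}+\sum_ic_i\xi_i
   \equiv N^{(1)}+N^{(2)}+N^{(3)} .
\]

Since $X_1$ is independent of $\bZ$, the proof of Proposition \ref{level} applies with
$\pm\mu(g_i)$ in place of $\phi(Y_i)$ and $e^{-\lambda}$ in place of $\alpha_0$. It covers all
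models at once, and so covers our random $m$. With probability tending to one,
\[
   |N^{(1)}|\leq C\Big\{\lambda\theta_1\sum_i\chi_i\,\mu^2(g_i)\Big\}^{1/2}+CB\lambda .
\]
By Lemmas \ref{errors} and \ref{approx}, $\mu^2(g_i)\leq2\lambda^{-2}+CB^2\min(1,|g_i|)$. The
measure of $A_k\cup\Gamma_k$ exceeds that of $A_k$ by at most $8\eta\theta_k$. Thus the
expression in braces has mean at most
\[
   C\lambda n_T\{\lambda^{-2}+B^2(\delta+\eta)\}=o(n_T),
\]
and $N^{(1)}=o_P(\sqrt{n_T})$.

Next, Lemma \ref{errors} gives
$\mu(g_i+f_i)-\mu(g_i)=f_i\langle\phi,\rho\rangle+O(B|f_i|\Delta_i)$, and we have
$E|f_i|\Delta_i=O(\gamma v/\lambda)$. The sum $\sum\psi_if_i$ has mean
$n\gamma v\langle\psi,W_T\rangle$ and standard deviation
$O(\gamma\sqrt{nv})=O(n\gamma v/\lambda)$. By (\ref{weights}) and $|c_i|\leq C$,
\[
   N^{(2)}=n\gamma v\,\big\{\langle\psi,W_T\rangle\langle\phi,\rho\rangle+O_P(B/\lambda)\big\}.
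\]
In any inner product space, $0\leq\|x\|\|y\|-\langle x,y\rangle\leq\|x-y\|^2/2$. Lemma
\ref{approx}, (\ref{eff}) and (\ref{noise}) therefore give
\[
   N^{(2)}/\SE_m=\Ef_T\{1+O_P(\lambda^{-1/2-\zeta})\}.
\]

For the third term, condition on the covariates and the $V_{ij}$. The variables
\begin{equation}
   c_i\xi_i-W_T(\bu_{i,T})\rho(\epsilon_i)
   =(c_i-\psi_i)\xi_i+\psi_i\{\xi_i-\rho(\epsilon_i)\}
   +\{\psi_i-W_T(\bu_{i,T})\}\rho(\epsilon_i)
   \label{three}
\end{equation}
are then independent and centered. With $t=g_i+f_i$ and $\bar\rho$ as in the proof of Lemma
\ref{approx}, the variable $\xi_i-\rho(\epsilon_i)$ is the centered version of
\[
   (\phi-\bar\rho)(\epsilon_i+t)+\{\bar\rho(\epsilon_i+t)-\bar\rho(\epsilon_i)\}
   +(\bar\rho-\rho)(\epsilon_i).
\]
Apply Lemma \ref{errors} to $(\phi-\bar\rho)^2$, and use that $\bar\rho$ is Lipschitz and
bounded by $B$. This bounds the conditional variance of $\xi_i-\rho(\epsilon_i)$ by
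$C\lambda^{-1/2}+CB^2\Delta_i$. The conditional variance of the sum of (\ref{three}) is thus at
most
\[
   C\sum_i\Big[B^2(c_i-\psi_i)^2+\psi_i^2(\lambda^{-1/2}+B^2\Delta_i)
   +\{\psi_i-W_T(\bu_{i,T})\}^2\Big]=o_P(n_T).
\]
Hence $N^{(3)}/\SE_m=\widehat G_T+o_P(1)$, and (\ref{goal}) is proved.

{\em Conclusion.} By (\ref{goal}) and (\ref{noise}), the amount subtracted from $t_m$ in
(\ref{crit}) is at most $\sqrt{2\lambda}+o_P(1)$. If $z_T$ in (\ref{subseq}) is finite, the
value of this model in (\ref{crit}) is at least $z_T+\widehat G_T+o_P(1)$. If $z_T=\infty$, the
value tends to infinity in probability. Sets with $z_T=-\infty$ do not contribute to
(\ref{clt}). Therefore (\ref{crit}) has probability at least $\beta-o(1)$. The additional
rejection with probability $\alpha-\alpha_0$ gives the second assertion.
\end{proof}

\subsection{Proof of Theorem \ref{main}(b)}

Let $P_0$ denote the distribution with $f=0$, and put $e=Y-g(\bZ)$. Under $P_0$, the variable
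$e$ has density $q$ and is independent of $\bX$. For one observation let
\[
   \ell=q(e-f)/q(e),\qquad\ell_T=E_0(\ell\mid\bX_T,e).
\]
Let $L$ and $L_T$ be the products of these over the sample. Then $L_T$ is the conditional
expectation of $L$ under $P_0$ given all the pairs $(\bX_{i,T},e_i)$.

\begin{lem}\label{lan}
Let $f$ be any function of $\bX$ with $|f|\leq C\gamma$ and $P(f\neq0)\leq v$, where
$\gamma\to0$ and $n\gamma^3v\to0$. When $Y=g(\bZ)+f(\bX)+\epsilon$,
\[
   \log L_T=\frac12nI\,Ef_T^2+\sum_{i=1}^nf_T(\bX_i)\rho(\epsilon_i)+o_P(1).
\]
\end{lem}

\begin{proof}
Let $\|\cdot\|_p$ be the $L^p(P_0)$ norm, for $p=2,3$. Lemma \ref{errors} and Jensen's
inequality give
\[
   \|\ell_T-1-f_T\rho(e)\|_p\leq C\gamma^2v^{1/p},\qquad
   \|\ell_T-1\|_p\leq\|\ell-1\|_p\leq C\gamma v^{1/p}.
\]
Let $\varrho=\log\ell_T-f_T\rho(e)$. By Jensen's inequality, (\ref{taylor}) and
$\log x\leq x-1$,
\[
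   -CE(f^2\mid\bX_T)\leq\varrho\leq\ell_T-1-f_T\rho(e),
\]
so $\|\varrho\|_p\leq C\gamma^2v^{1/p}$. Under the alternative,
\[
   E\varrho^2\leq\|\varrho\|_2^2+\|\ell-1\|_3\|\varrho\|_3^2=O(\gamma^4v),
\]
and $|f_T\{\rho(e)-\rho(\epsilon)\}|\leq C\gamma|f|$. Thus $\log\ell_T-f_T\rho(\epsilon)$ has
variance $O(\gamma^4v)$. Its mean is
\[
   E_0(\ell_T\log\ell_T)=\tfrac12\|\ell_T-1\|_2^2+O(\gamma^3v)
   =\tfrac12I\,Ef_T^2+O(\gamma^3v),
\]
because $|(1+x)\log(1+x)-x-x^2/2|\leq C|x|^3$ for $x\geq-1$. Sum over the sample and apply
Chebyshev's inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(b)]
Index the copies by $\omega=(\omega_1,\ldots,\omega_s)$, where $\omega_k$ specifies a covariate
and an arc. Let $\cM_k$ be the number of values of $\omega_k$, and let
$\cM_T=\prod_{k\in T}\cM_k$. In the scanning problem there are at least $1/(2\theta_k)$ arcs.
In the targeted problem their number is
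\[
   1+\Big\lfloor\frac{\kappa\log(1/\theta_k)}{4\log\Lambda}\Big\rfloor
   \geq\frac{\kappa\log(e/\theta_k)}{8\log\Lambda}.
\]
By (A1) and (A5), in both problems
\begin{equation}
   \log\cM_T\geq\Lambda_T-O(\log\lambda_1).
   \label{count}
\end{equation}
In particular $\cM_1\to\infty$.

{\em The copies have the same $\beta$.} This is immediate in the scanning problem. In the
targeted problem each $\Lambda_T$ changes by $O(1)$, so $\sqrt{2\Lambda_T}$ changes by $o(1)$.
Coordinate $k$ can be strictly contracted only if $\theta_k\leq\Lambda^{-4}$. If $T$ omits a
contracted coordinate, then (\ref{eff}) gives $\Ef_T^2=O(\Lambda^{-3})$ for both $f$ and the
copy, so $T$ affects $\beta$ by $o(1)$. The remaining sets are closed under intersection, and
their $\Ef_T$ are unchanged. This proves the first assertion. The product of the widths of a
copy is at least $v^{1+\kappa}$, so by (A5) the copies satisfy $nv/\Lambda^3\to\infty$ and
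(\ref{orders}) uniformly, each with its own $\gamma$ and $v$.

{\em Making the supports disjoint.} In the targeted problem, remove from each arc its own
contraction by the factor $\Lambda^{-4}$. Set the effect to zero whenever a coordinate falls in
a removed part. If this changes a copy $f$ into $\tilde f$, then
$nE(f-\tilde f)^2=O(\Lambda^{-3})$. By (\ref{taylor}) the Kullback--Leibler divergence between
the two sample distributions has the same order. The power of every test therefore changes by
a uniform $o(1)$. Moreover $\Ef_T^2$ changes by $O(1/\Lambda)$, and
$\sum f_T(\bX_i)\rho(\epsilon_i)$ changes by $o_P(1)$.

From now on $P_\omega$, $L^\omega$ and $L_T^\omega$ refer to the modified copies; no
modification is made in the scanning problem. In both problems, different choices of arc for
the same covariate now give disjoint supports. Lemma \ref{lan} shows that under $P_\omega$
\begin{equation}
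   \log L_T^\omega=\tfrac12\Ef_T^2+\Ef_T\widehat G_T+o_P(1),
   \label{expansion}
\end{equation}
where $\Ef_T$ and $\widehat G_T$ belong to the unmodified copy. The right side is read as
$o_P(1)$ when $\Ef_T=0$.

{\em Truncation.} Define
\[
   \Omega_\omega=\{L_T^\omega\leq\cM_T/\lambda_1\mbox{ for all }T\},\qquad
   p_\omega=P_\omega(\Omega_\omega).
\]
Take any sequence of copies, and a subsequence on which (\ref{subseq}) holds for them. If some
$z_T=\infty$, then $\beta\to1$. If $z_T=-\infty$, then
$(\Lambda_T-\Ef_T^2/2)/\sqrt{\Lambda_T}\to\infty$ and $\Ef_T=O(\sqrt{\Lambda_T})$. By
(\ref{count}) and (\ref{expansion}), the constraint for $T$ then holds with probability tending
to one. If $z_T$ is finite, then $(\Lambda_T-\Ef_T^2/2)/\Ef_T\to-z_T$, so the constraint can
fail only if $z_T+\widehat G_T+o_P(1)>0$. In all cases (\ref{clt}) gives
\begin{equation}
   \min_\omega p_\omega\geq1-\beta-o(1).
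   \label{first}
\end{equation}

{\em The second moment.} Let $\tilde L^\omega=L^\omega\one\{\Omega_\omega\}$. Let $\bar L$ and
$\bar p$ be the averages of $\tilde L^\omega$ and $p_\omega$, so that $E_0\bar L=\bar p$. We
bound $E_0(\tilde L^\omega\tilde L^{\omega'})$ for three kinds of pairs.

(i) Suppose $\omega_1\neq\omega_1'$. The supports in the coordinate $U_1$ are disjoint sets $A$
and $A'$, each of probability at most $\theta_1$. Every $T$ contains 1, so $\tilde L^\omega$ is
a symmetric function of the observations with $U_{i1}\in A$ alone, and likewise for $\omega'$.
Let $N$ and $N'$ count the observations in the two sets. Given $(N,N')$, the variables
$\tilde L^\omega$ and $\tilde L^{\omega'}$ are independent under $P_0$. Their conditional means
depend on $N$ and on $N'$ respectively, and lie in $[0,1]$ because $L^\omega$ has mean one
given the covariates.

The total variation distance between the binomial $(n,p)$ distribution and the Poisson
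distribution with mean $np$ is at most $p$ \citep{BH1984}. Apply this to $N+N'$ and split the
total binomially, and then apply it to $N$ and $N'$ separately. It follows that the
distribution of $(N,N')$ is within $4\theta_1$ of the product of its marginals. Hence
\[
   E_0(\tilde L^\omega\tilde L^{\omega'})\leq p_\omega p_{\omega'}+4\theta_1 .
\]

(ii) Suppose $\omega_1=\omega_1'$, and that for some $k$ the copies use the same covariate with
different arcs. The effects have disjoint supports, so $E_0(L^\omega L^{\omega'})=1$. These
pairs form a fraction at most $1/\cM_1$ of all pairs.

(iii) For any other pair let $T=\{k:\omega_k=\omega_k'\}$, which contains 1. Outside $T$ the
copies use disjoint sets of covariates. By (A1), $L^\omega$ and $L^{\omega'}$ are independent
under $P_0$ given all the $(\bX_{i,T},e_i)$. Keeping only the constraint for $T$ in
$\Omega_\omega$, we obtain
\[
   E_0(\tilde L^\omega\tilde L^{\omega'})\leq
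   E_0\big[L_T^\omega L_T^{\omega'}\one\{L_T^\omega\leq\cM_T/\lambda_1\}\big]
   \leq\cM_T/\lambda_1 .
\]
The pairs with a given $T$ form a fraction at most $1/\cM_T$ of all pairs.

Combining the three cases,
\[
   {\rm Var}_0(\bar L)\leq4\theta_1+\frac1{\cM_1}+\frac{2^s}{\lambda_1}\longrightarrow0 .
\]
Let $\varphi$ be a test with $E_0\varphi\leq\alpha$. Its average power is at most
\[
   E_0(\bar L\varphi)+1-\bar p\leq\alpha\bar p+{\rm Var}_0^{1/2}(\bar L)+1-\bar p .
\]
By (\ref{first}), this is at most $\alpha+(1-\alpha)\beta+o(1)$.
\end{proof}

\subsection{Proof of Proposition \ref{linear}}

\begin{proof}
By independence, $g(\bZ)$ does not contribute to ${\rm Cov}^{\bh}(X_1,Y)$, and neither does
$\epsilon$. Thus
\[
   {\rm EFF}_1(\bh)=\frac{\gamma(n{\cal V}_{-1})^{1/2}}{\sigma_e}
   \int_{|x-x_{01}|\leq h_1}
   \frac{(x-E^{\bh}X_1)\,p_1(x)}{{\cal V}_1^{1/2}\,{\rm SD}^{\bh}(X_1)}\,
   W_0\Big(\frac{x-x_{01}}{\theta}\Big)dx .
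\]
Uniformly in $h_1\leq\bar h$, continuity of $p_1$ gives ${\cal V}_1\sim2h_1p_1(x_{01})$,
$E^{\bh}X_1=x_{01}+o(h_1)$ and ${\rm SD}^{\bh}(X_1)\sim h_1/\sqrt3$. The fraction in the
integrand therefore differs from $\{3p_1(x_{01})/(2h_1^3)\}^{1/2}(x-x_{01})$ by $o(1)$ in the
Lebesgue $L^2$ norm on the window. The other factor has norm at most $\sqrt\theta\,\|W_0\|$.
The expansion follows from the Cauchy--Schwarz inequality and a change of variable.

The function $Q$ is continuous. It tends to zero as $r\to0$, since
$Q^2(r)\leq\int_{-r}^rW_0^2$, and it equals $r^{-3/2}Q(1)$ for $r\geq1$. Hence its absolute
maximum is attained, and only in $(0,1]$. Uniform convergence gives the claim about limit
points. If $W_0$ is continuous, then $W_0(\pm1)=0$, so $Q$ is differentiable at 1 with
$Q'(1)=-\frac32Q(1)$. Either $Q(1)=0$ or $Q'(1)\neq0$, and in neither case does $r=1$
maximize $|Q|$.
\end{proof}

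\subsection{Proofs of Corollaries \ref{coradd} and \ref{corsel}}

\begin{proof}[Proof of Corollary \ref{coradd}]
Up to a null set, (\ref{additive}) has the form (\ref{model}) with $s=1$, where $W$ is the
right-continuous version of $W_0$ composed with an increasing map. Its supremum and variation
are at most those of $W_0$, and $\|W\|^2\to\|W_0\|^2/2$. So (A1) and (A3) hold. The only set is
$T=\{1\}$, and $\theta_1\sim2\theta p_1(x_{01})$. Now apply (\ref{beta}).
\end{proof}

\begin{proof}[Proof of Corollary \ref{corsel}]
Part (a) follows from (\ref{beta}), because every $\Lambda_T\to\infty$. For (b), let $T\neq S$
and $x=v/v_T$, so that $x\to0$. In both problems $\Lambda\leq\Lambda_T+\log(1/x)+C$. By
(\ref{eff}) and (\ref{orders}), $\Ef_T^2\leq Cx\Lambda=o(\Lambda_T)$. Hence $T$ affects $\beta$
by $o(1)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Arias-Castro et~al.(2018)]{ACTW2018}
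Arias-Castro, E., Castro, R.~M., T\'anczos, E., and Wang, M. (2018).
Distribution-free detection of structured anomalies: permutation and rank-based scans.
{\em J. Amer. Statist. Assoc.} 113, 789--801.

\bibitem[Barbour and Hall(1984)]{BH1984}
Barbour, A.~D. and Hall, P. (1984). On the rate of Poisson convergence.
{\em Math. Proc. Cambridge Philos. Soc.} 95, 473--480.

\bibitem[Barron and Cover(1991)]{BC1991}
Barron, A.~R. and Cover, T.~M. (1991). Minimum complexity density estimation.
{\em IEEE Trans. Inform. Theory} 37, 1034--1054.

\bibitem[Bell and Doksum(1965)]{BD1965}
Bell, C.~B. and Doksum, K.~A. (1965). Some new distribution-free statistics.
{\em Ann. Math. Statist.} 36, 203--214.

\bibitem[Bolthausen and Kistler(2006)]{BK2006}
Bolthausen, E. and Kistler, N. (2006). On a nonhierarchical version of the generalized random
energy model. {\em Ann. Appl. Probab.} 16, 1--14.

\bibitem[Boucheron et~al.(2013)]{BLM2013}
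Boucheron, S., Lugosi, G., and Massart, P. (2013). {\em Concentration Inequalities}.
Oxford University Press.

\bibitem[Butucea and Ingster(2013)]{BI2013}
Butucea, C. and Ingster, Yu.~I. (2013). Detection of a sparse submatrix of a high-dimensional
noisy matrix. {\em Bernoulli} 19, 2652--2688.

\bibitem[Datta and Sen(2021)]{DattaSen2021}
Datta, P. and Sen, B. (2021). Optimal inference with a multidimensional multiscale statistic.
{\em Electron. J. Stat.} 15. arXiv:1806.02194.

\bibitem[Doksum and Schafer(2006)]{DS2006}
Doksum, K.~A. and Schafer, C.~M. (2006). Powerful choices: tuning parameter selection based on
power. In {\em Frontiers in Statistics}. Imperial College Press.

\bibitem[D\"umbgen and Spokoiny(2001)]{DumSpo2001}
D\"umbgen, L. and Spokoiny, V.~G. (2001). Multiscale testing of qualitative hypotheses.
{\em Ann. Statist.} 29, 124--152.

\bibitem[Frey et~al.(2017)]{FBS2017}
Frey, M., Bjelakovi\'c, I., and Sta\'nczak, S. (2017). MAC resolvability: first and second
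order results. arXiv:1707.04156.

\bibitem[Ingster and Suslina(2013)]{IS2013}
Ingster, Yu.~I. and Suslina, I.~A. (2013). Detection of a sparse-variable function.
{\em Zap. Nauchn. Sem. POMI} 420, 103--126.

\bibitem[Makovoz(1996)]{Makovoz1996}
Makovoz, Y. (1996). Random approximants and neural networks.
{\em J. Approx. Theory} 85, 98--109.

\bibitem[Rohde(2008)]{Rohde2008}
Rohde, A. (2008). Adaptive goodness-of-fit tests based on signed ranks.
{\em Ann. Statist.} 36, 1346--1374.

\bibitem[Schafer and Doksum(2006)]{SD2006}
Schafer, C.~M. and Doksum, K.~A. (2006). Selecting local models in multiple regression by
maximizing power. arXiv:math/0612248.

\bibitem[Sharpnack(2018)]{Sharpnack2018}
Sharpnack, J. (2018). Learning patterns for detection with multiscale scan statistics.
arXiv:1802.06054.

\bibitem[Sharpnack and Arias-Castro(2016)]{SAC2016}
Sharpnack, J. and Arias-Castro, E. (2016). Exact asymptotics for the scan statistic and fast
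alternatives. {\em Electron. J. Stat.} 10. arXiv:1409.7127.

\bibitem[Spokoiny(1996)]{Spokoiny1996}
Spokoiny, V.~G. (1996). Adaptive hypothesis testing using wavelets.
{\em Ann. Statist.} 24, 2477--2498.

\bibitem[Walther(2010)]{Walther2010}
Walther, G. (2010). Optimal and fast detection of spatial clusters with scan statistics.
{\em Ann. Statist.} 38, 1010--1033.

\bibitem[Zheng and Wang(2026)]{ZW2026}
Zheng, Z. and Wang, Y. (2026). Adaptive minimax detection of heterogeneous Gaussian blocks.
arXiv:2612.47594.

\end{thebibliography}

\end{document}
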